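\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\tp}{\vartheta^{+}}
\newcommand{\tm}{\vartheta^{-}}
\newcommand{\cc}{\overline{\chi}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The limiting value of the perceptron bound for condensed nearest neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Christiansen bounded the number of prototypes kept by the condensed nearest neighbor (CNN) algorithm by a perceptron mistake bound, optimized over all feature functions that imitate the nearest neighbor rule. I evaluate this optimum. On every training set it is within a logarithmic factor of Szegedy's variant of the Lov\'asz theta function of an explicit graph, and on a growing random sample the two have exactly the same limit. The bound can equal the training set size $n$ although CNN never keeps more than four points. Relaxing the condition on the feature function to what the perceptron proof needs still leaves a gap of $n^{1-\epsilon}$, and unless $\mathrm{P}=\mathrm{NP}$ so does every efficiently computable bound.
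\end{abstract}

\section{Introduction}
Hart's condensed nearest neighbor (CNN) algorithm \cite{Hart} sweeps through a training set and stores a point as a prototype only when the current prototypes misclassify it. How many points it stores depends on the order of the sweep. Christiansen \cite{Chr} gave a bound valid for every order. He observed that for certain feature functions, which he called neighborly, the multiclass perceptron \cite{Collins} makes the same updates as CNN. The perceptron mistake bound $R^2/\delta^2$ therefore applies to CNN, and so does its infimum over all neighborly feature functions. He did not evaluate this infimum, and expected that estimating it would be impractical. His only examples of neighborly feature functions are Gaussians whose width is tuned to the training set, so it was also unclear how the bound behaves as data accumulate.

Later guarantees are geometric. Gottlieb, Kontorovich and Nisnevitch \cite{GKN} and Flores-Velazco and Mount \cite{FM} use packing arguments to bound the output of other condensing algorithms. Dasgupta and So \cite{DS} show that the online nearest neighbor rule errs at most once in each \emph{mutually-labeling set}. Their argument applies equally to CNN, and bounds its output by the number of such sets needed to cover the data. I know of no published evaluation of the perceptron bound, or comparison of it with these bounds.

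In this paper I identify the perceptron bound with a graph parameter, Szegedy's variant $\tp$ \cite{Szegedy} of the Lov\'asz theta function \cite{Lovasz}. The identification holds up to a logarithmic factor on every training set (Theorem \ref{thm:finite}) and is exact in the large sample limit (Theorem \ref{thm:limit}), for any dimension and any number of classes. It follows that the perceptron bound is never worse than the covering bound. It is nevertheless far from the truth on simple data (Theorems \ref{thm:plates} and \ref{thm:four}), and weakening neighborliness cannot remove a nearly linear gap (Theorems \ref{thm:graph} and \ref{thm:barrier}).

That the theta function is a margin optimized over kernels is implicit in Lov\'asz's definition, and was developed by Jethava et al.\ \cite{Jethava}. There the kernel is required to vanish on the non-edges of a given graph. Neighborliness prescribes no zeros, and the main step here is to show that it forces them in the limit.

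\section{Condensed nearest neighbor and the perceptron bound}
A \textbf{training set} is a finite set $T=\{(\x_i,c_i)\}_{i=1}^n$ of distinct points in Euclidean space with labels in a finite set $C$. At least two classes must occur and, as in \cite{Chr}, there must be no ties: no point of $T$ is equidistant from two others. I refer to points by their indices. For nonempty $P\subseteq T$, write $C_P(\x)$ for the class of the point of $P$ nearest to $\x$. The empty set misclassifies every point.

CNN starts from $P=\emptyset$ and sweeps through $T$, adding each point that $P$ misclassifies, until a sweep adds nothing. Call a sequence of points a \textbf{run} if each is misclassified by the set of its predecessors. The points added by CNN form a run, and any run can be placed at the start of the first sweep. So the largest number of prototypes that CNN keeps in any order, which I denote by $M(T)$, is the length of the longest run.

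An \textbf{enemy} of $i$ is a point of another class. Let $e(i)$ be the nearest enemy of $i$, let $r_i$ be its distance from $\x_i$, and put
\[
F_i=\{k : \|\x_k-\x_i\|\ge r_i\}.
\]
The \textbf{friend graph} $G_T$ joins distinct points $i$ and $j$ when $\|\x_i-\x_j\|<\min(r_i,r_j)$, that is, when $j\notin F_i$ and $i\notin F_j$. Adjacent points have the same class. A set containing $i$, or a point adjacent to $i$, classifies $i$ correctly, so every run is an independent set of $G_T$. The cliques of $G_T$ are the mutually-labeling subsets of $T$ in the sense of \cite{DS}. Writing $\alpha$ for the independence number and $\cc$ for the clique cover number, the covering bound is $M(T)\le\alpha(G_T)\le\cc(G_T)$.

Now let $\phi$ map each pair $(\x,y)$, with $y\in C$, to a vector in a Hilbert space. Only its values at training points will matter. For $y\ne c_i$, put $\z_{i,y}=\phi(\x_i,c_i)-\phi(\x_i,y)$. The following definitions are from \cite{Chr}. The \textbf{radius} is at most $R$ if every $\|\z_{i,y}\|\le R$. There is \textbf{margin} $\delta>0$ if some unit vector $\w^*$ has $\w^*\cdot\z_{i,y}\ge\delta$ for all $i$ and $y\neq c_i$. A vector is \textbf{restricted} for $P$ if it has the form $\w=\sum_{j\in P}\z_{j,o(j)}$, with any choice of classes $o(j)\ne c_j$. Finally, $\phi$ is \textbf{neighborly} if for every nonempty $P\subseteq T$, every $\w$ restricted for $P$, and every $i$, the score $\w\cdot\phi(\x_i,y)$ is maximized by $y=C_P(\x_i)$.\footnote{It makes no difference whether the maximizer is required to be unique. My upper bound produces unique maximizers, and my lower bounds do not use uniqueness.}

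The \textbf{perceptron bound} $B(T)$ is the infimum of $R^2/\delta^2$ over neighborly $\phi$ with radius at most $R$ and margin $\delta$. Christiansen proved that neighborly feature functions, with unique maximizers, exist for every $T$, and that $M(T)\le B(T)$ \cite[Theorems 3 and 2]{Chr}. All the conditions on $\phi$ pass to subsets, so $T\subseteq T'$ implies $B(T)\le B(T')$.

\section{Theta functions}
\label{sec:theta}
Let $G$ be a graph. A non-edge is a pair of distinct nonadjacent vertices. Matrices are symmetric and indexed by the vertices, $J$ is the all-ones matrix, and $\langle A,X\rangle=\sum_{i,j}A_{ij}X_{ij}$. The theta functions of Szegedy \cite{Szegedy} and Schrijver \cite{Schrijver} are each given by a dual pair of semidefinite programs:
\begin{align}
\tp(G)&=\min\{t: A\succeq J,\ A_{ii}\le t,\ A\ge0,\ A_{ij}=0\text{ on non-edges}\}\label{eq:pmin}\\
&=\max\{\langle J,X\rangle: X\succeq0,\ \tr X=1,\ X_{ij}\le0\text{ on edges}\},\label{eq:pmax}\\
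\tm(G)&=\min\{t: A\succeq J,\ A_{ii}\le t,\ A_{ij}\le0\text{ on non-edges}\}\label{eq:mmin}\\
&=\max\{\langle J,X\rangle: X\succeq0,\ \tr X=1,\ X\ge0,\ X_{ij}=0\text{ on edges}\}.\label{eq:mmax}
\end{align}
Here $\ge$ is entrywise and $\succeq$ is the semidefinite order. Both numbers can be approximated to any accuracy in polynomial time, and $\alpha\le\tm\le\tp\le\cc$.

The condition $A\succeq J$ is a margin condition. It holds exactly when $A$ is the Gram matrix of vectors $\uu_i$ for which some unit vector $\w^*$ has $\w^*\cdot\uu_i=1$ for all $i$. Indeed, $A-J$ is then the Gram matrix of the vectors $\uu_i-\w^*$, and conversely one can append a coordinate $1$ to any vectors with Gram matrix $A-J$.

I will use two standard facts. First, replacing each vertex by a clique of copies, with copies of distinct vertices adjacent when their originals are, does not change $\alpha$, $\vartheta^\pm$ or $\cc$. (For $\vartheta^\pm$, give each copy the vector of its original; for the reverse inequality, keep one copy.) Second, taking two disjoint copies of $G$ doubles all four numbers. (For $\vartheta^\pm$, use $2A\oplus2A$ and $\frac12\left(\begin{smallmatrix}X&X\\X&X\end{smallmatrix}\right)$.)

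\section{The value of the perceptron bound}
Neighborliness involves the entire ordering of distances from each point, while $G_T$ records much less. The first lemma says that the extra information costs nothing, because it can be stored in an arbitrarily small perturbation.

\begin{lemma}
\label{lem:upper}
Every training set satisfies $B(T)\le\tp(G_T)$.
\end{lemma}
\begin{proof}
Let $A$ be optimal in (\ref{eq:pmin}), with vectors $\uu_i$ and $\w^*$ as above. Let $\psi$ be neighborly with unique maximizers. For $\epsilon>0$, and with $I$ denoting an indicator, define
\[
\phi(\x_i,y)=\bigl(I(y=c_i)\,\uu_i,\ \epsilon\,\psi(\x_i,y)\bigr).
\]
If $\w$ is restricted for $P$, and $\w_\psi$ is the corresponding restricted vector of $\psi$, then
\[
\w\cdot\phi(\x_i,y)=I(y=c_i)\sum_{j\in P}A_{ij}+\epsilon^2\,\w_\psi\cdot\psi(\x_i,y).
\]
The second term is uniquely maximized by $y=C_P(\x_i)$. If this class is $c_i$, the first term can only increase its lead. Otherwise $P$ contains neither $i$ nor a point adjacent to $i$, and the first term is zero. So $\phi$ is neighborly. The vector $(\w^*,{\bf 0})$ gives margin $1$, and the squared radius is at most $\tp(G_T)+O(\epsilon^2)$. Let $\epsilon\to0$.
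\end{proof}

For the converse, observe that the nearest enemy of $i$ must outvote all more distant points together, and that its vote is at most $R^2$. This limits the total influence of $F_i$ on $i$, however many points $F_i$ contains.

\begin{lemma}
\label{lem:budget}
Let $\phi$ be neighborly with radius at most $R$ and margin $\delta$, and put $t=R^2/\delta^2$. Then there is a matrix $A\succeq J$ with $A_{ii}\le t$, with $A_{ij}\ge0$ whenever $c_i=c_j$, and with
\begin{equation}
\label{eq:budget}
\sum_{k\in F_i}\max(A_{ik},0)\le t,\qquad\sum_{k\in F_i}\max(-A_{ik},0)\le t\qquad\text{for every }i.
\end{equation}
\end{lemma}
\begin{proof}
Choose $o(i)=c_{e(i)}$ and write $\z_i=\z_{i,o(i)}$. For any $\w$, the product $\z_i\cdot\w$ is the score of $c_i$ at $\x_i$ minus the score of $o(i)$. So for nonempty $P$,
\begin{equation}
\label{eq:sign}
\sum_{j\in P}\z_i\cdot\z_j\quad
\begin{cases}
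\ \ge0&\text{if }C_P(\x_i)=c_i,\\
\ \le0&\text{if }C_P(\x_i)=c_{e(i)}.
\end{cases}
\end{equation}
Singletons $P$ give $\z_i\cdot\z_j\ge0$ when $c_i=c_j$, and $\z_i\cdot\z_{e(i)}\le0$. Let $Q^+$ and $Q^-$ consist of those $k\in F_i$ for which $\z_i\cdot\z_k$ is positive and negative, respectively. Then $e(i)\notin Q^+$ and $i\notin Q^-$. The point of $Q^+\cup\{e(i)\}$ nearest to $\x_i$ is $e(i)$, and the point of $Q^-\cup\{i\}$ nearest to $\x_i$ is $i$. Applying (\ref{eq:sign}) to these two sets gives
\[
\sum_{k\in Q^+}\z_i\cdot\z_k\le-\z_i\cdot\z_{e(i)}\le R^2,\qquad
-\sum_{k\in Q^-}\z_i\cdot\z_k\le\|\z_i\|^2\le R^2.
\]
Let $\w^*$ witness the margin, and let $A$ be the Gram matrix of the vectors $\uu_i=\z_i/(\w^*\cdot\z_i)$. Then $A\succeq J$. Each $A_{ij}$ has the sign of $\z_i\cdot\z_j$ and absolute value at most $|\z_i\cdot\z_j|/\delta^2$, which gives the remaining claims.
\end{proof}

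To use the lemma, let $A\succeq J$ have diagonal at most $t$ and be nonnegative on the edges of $G_T$, and let $X\succeq0$ be nonpositive on those edges. Every non-edge $\{i,k\}$ has $k\in F_i$ or $i\in F_k$, so
\begin{equation}
\label{eq:pair}
\langle J,X\rangle\le\langle A,X\rangle\le t\tr X+2\sum_i\sum_{k\in F_i}\max(A_{ik}X_{ik},0).
\end{equation}

\begin{theorem}
\label{thm:finite}
Every training set of $n$ points satisfies
\[
\max\left\{\frac{\alpha(G_T)}{3},\ \frac{\tp(G_T)}{16\lceil\log_2n\rceil}\right\}\le B(T)\le\tp(G_T).
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:upper}. For the lower bounds, take $A$ and $t$ from Lemma \ref{lem:budget}, and note $t\ge1$. If $S$ is an independent set with indicator vector ${\bf 1}_S$, then (\ref{eq:pair}) with $X={\bf 1}_S{\bf 1}_S^\top$ gives $|S|^2\le3t|S|$. So $\alpha(G_T)\le3t$.

Next write an optimal solution of (\ref{eq:pmax}) as the Gram matrix of vectors $\vv_i$. Thus $\sum_i\|\vv_i\|^2=1$ and $\|\sum_i\vv_i\|^2=\tp(G_T)$. Put $L=\lceil\log_2n\rceil$, and for $1\le\ell\le L$ let
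\[
S_\ell=\{i:2^{-\ell}<\|\vv_i\|\le2^{1-\ell}\},\qquad\tau_\ell=\sum_{i\in S_\ell}\|\vv_i\|^2.
\]
For $i,k\in S_\ell$ we have $|\vv_i\cdot\vv_k|\le2\|\vv_i\|^2$. Apply (\ref{eq:pair}) to the Gram matrix in which the vectors outside $S_\ell$ are replaced by zero. By (\ref{eq:budget}),
\[
\Bigl\|\sum_{i\in S_\ell}\vv_i\Bigr\|^2\le t\tau_\ell+2\sum_{i\in S_\ell}2t\cdot2\|\vv_i\|^2=9t\tau_\ell.
\]
The vectors in no $S_\ell$ have length at most $1/n$. The triangle and Cauchy--Schwarz inequalities now give
\[
\sqrt{\tp(G_T)}\le1+3\sqrt t\sum_\ell\sqrt{\tau_\ell}\le1+3\sqrt{tL}\le4\sqrt{tL}.\qedhere
\]
\end{proof}

So $B(T)$ can be estimated within a factor $O(\log n)$ in polynomial time, and it never exceeds the covering bound $\cc(G_T)$.

The loss in Theorem \ref{thm:finite} disappears when the data are dense. If each point has $N$ close copies, the fixed allowance in (\ref{eq:budget}) must be shared among $N$ times as many entries.

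\begin{lemma}
\label{lem:copies}
For every training set $T$ of $n$ points there is an $\eta>0$ with the following property. If a training set $T'$ has, for each $i$, at least $N$ points of class $c_i$ within distance $\eta$ of $\x_i$, then
\[
B(T')\ge\frac{\tp(G_T)}{1+4n/N}.
\]
\end{lemma}
\begin{proof}
Choose $\eta$ so that, for each $i$, the $n$ distances $\|\x_i-\x_j\|$ differ pairwise by more than $4\eta$. The balls of radius $\eta$ about the $\x_i$ are then disjoint. By monotonicity of $B$, assume $T'$ consists of exactly $N$ points of class $c_i$ in the $i$th ball for each $i$, and call them the copies of $i$.

If $k\in F_i$, $a$ is a copy of $i$, and $b$ is a copy of $k$, then $b\in F_a$ in $T'$. This is immediate if $c_k\ne c_i$. Otherwise $\|\x_i-\x_k\|>r_i+4\eta$, so $b$ is farther than $r_i+2\eta$ from $a$, while the copies of $e(i)$ are within $r_i+2\eta$ of $a$.

Apply Lemma \ref{lem:budget} to any neighborly feature function for $T'$ with positive margin, obtaining $A$ and $t$. Let $\bar A_{ij}$ be the average of the $N^2$ entries $A_{ab}$ with $a$ a copy of $i$ and $b$ a copy of $j$. Averaging Gram vectors shows that $\bar A\succeq J$ and $\bar A_{ii}\le t$. Also $\bar A_{ij}\ge0$ when $c_i=c_j$, and the previous paragraph and (\ref{eq:budget}) give
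\[
\sum_{k\in F_i}|\bar A_{ik}|\le\frac{1}{N^2}\cdot N\cdot2t=\frac{2t}{N}.
\]
Let $X$ be optimal in (\ref{eq:pmax}) for $G_T$. Its entries have absolute value at most $1$, so (\ref{eq:pair}) applied to $\bar A$ gives $\tp(G_T)\le t+4nt/N$.
\end{proof}

Let $\mu$ be a distribution on $\R^d\times C$ that gives positive probability to at least two classes. Suppose its samples almost surely have distinct points and no ties, as happens when the points have a density. Define
\[
\Theta(\mu)=\sup\{\tp(G_T):T\text{ is a training set contained in the support of }\mu\},
\]
which may be infinite.

\begin{theorem}
\label{thm:limit}
Let $T_n$ consist of the first $n$ of a sequence of independent draws from $\mu$. Then almost surely
\[
\lim_{n\to\infty}B(T_n)=\lim_{n\to\infty}\tp(G_{T_n})=\Theta(\mu).
\]
\end{theorem}
\begin{proof}
Almost surely $T_n$ is a training set in the support for all large $n$, and then $B(T_n)\le\tp(G_{T_n})\le\Theta(\mu)$ by Lemma \ref{lem:upper}. Fix a training set $T$ in the support, and take $\eta$ from Lemma \ref{lem:copies}. For each $(\x_i,c_i)\in T$, a draw has positive probability of having class $c_i$ and lying within $\eta$ of $\x_i$. Almost surely this happens infinitely often for every $i$, so $\liminf_nB(T_n)\ge\tp(G_T)$. Apply this to a countable sequence of sets $T$ approaching the supremum.
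\end{proof}

Thus $\Theta(\mu)$ is exactly the best bound independent of the sample size that Christiansen's theorem can give. It is finite when the support is bounded and the classes are at some distance $\gamma>0$ from each other, since the training points in a region of diameter less than $\gamma$ form a clique.

\section{The gap between the perceptron bound and CNN}
Theorem \ref{thm:limit} makes it possible to evaluate the bound on a specific distribution. Consider two parallel plates at distance $1$. Let $v$ be the volume of a ball of diameter $1$ in $\R^d$, and let $\Delta_d$ be the optimal sphere packing density in $\R^d$. I will use the solution of Tur\'an's problem for the ball \cite{Gorbachev,KR}: a continuous positive definite function $f$ on $\R^d$, supported in the ball of radius $\rho$ about the origin, satisfies
\begin{equation}
\label{eq:turan}
\int f\le\rho^dv\,f({\bf 0}).
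\end{equation}

\begin{theorem}
\label{thm:plates}
Let $\mu$ be uniform on $[0,L]^d\times\{0,1\}\subset\R^{d+1}$, with the last coordinate as the class. Then
\[
2L^d/v\le\Theta(\mu)\le2(L+1)^d/v,
\]
whereas every training set in the support has $M(T)\le\Delta_d\cdot2(L+1)^d/v$.
\end{theorem}
\begin{proof}
Enlarge both plates to $[-\frac12,L+\frac12]^d$, for a total volume of $V=2(L+1)^d$. Given $T$ in the support, let $D_i$ be the open $d$-dimensional ball of diameter $1$ about $\x_i$ in its enlarged plate. Every $r_i$ is at least $1$, so nonadjacent points have disjoint balls. In the $L^2$ space of the enlarged plates, let $\uu_i$ be $\sqrt V/v$ times the indicator of $D_i$, and let $\w^*$ be the constant $1/\sqrt V$. This gives a solution of (\ref{eq:pmin}) with value $V/v$. The balls of a run are disjoint, and cubes tile $\R^d$, so these balls fill at most a fraction $\Delta_d$ of each enlarged plate. Hence $M(T)\le\Delta_dV/v$.

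For the lower bound, choose $h$ with $L/h$ an integer, and place the grid $\{0,h,\dots,L\}^d$ on each plate. Each grid has $m\ge(L/h)^d$ points. Move each point by less than $h/2$ within its plate to remove ties, obtaining $T$, and let ${\bf g}_i\in h\mathbb Z^d$ be the original grid position of point $i$. Every point has an enemy within $1+h$, so adjacent points satisfy $\|{\bf g}_i-{\bf g}_j\|<1+2h$. Let $A$ be optimal in (\ref{eq:pmin}), with value $t=\tp(G_T)$, and define
\[
f({\bf y})=\sum_{i,j}A_{ij}\,\Lambda({\bf y}-{\bf g}_i+{\bf g}_j),\qquad
\Lambda({\bf y})=\prod_{k=1}^d\max(0,1-|y_k|/h).
\]
The Fourier transform of $\Lambda$ is nonnegative and $A\succeq0$, so $f$ is positive definite. It is continuous and supported in the ball of radius $\rho=1+2h+h\sqrt d$. Since $A$ vanishes between the plates, $f({\bf 0})=\tr A\le2mt$. Since $A\succeq J$, we have $\int f=h^d\langle A,J\rangle\ge h^d(2m)^2$. So (\ref{eq:turan}) gives
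\[
\Theta(\mu)\ge t\ge\frac{2mh^d}{\rho^dv}\ge\frac{2L^d}{\rho^dv}.
\]
Let $h\to0$.
\end{proof}

On large plates, then, optimizing over all neighborly feature functions recovers precisely the elementary volume estimate. As $L\to\infty$, this exceeds the truth by a factor of at least $1/\Delta_d\ge2^{(0.599-o(1))d}$ \cite{KL}. The next example has the largest possible gap, up to a constant factor.

\begin{theorem}
\label{thm:four}
For every even $n$ there is a training set of $n$ points, with two classes and dimension $O(\log n)$, for which $M(T)\le4$ and $B(T)=n$.
\end{theorem}
\begin{proof}
Let $d=\lceil100\ln n\rceil$ and draw $n/2$ random vectors from $\{0,1\}^d$. By Hoeffding's inequality, a given pair has squared distance outside $(0.4d,0.6d)$ with probability at most $2e^{-d/50}\le2/n^2$. Fix an outcome with no such pair. For each vector ${\bf a}$, put $({\bf a},0)$ in the first class and its twin $({\bf a},\sqrt{0.3d})$ in the second. Squared distances are $0.3d$ between twins, in $(0.4d,0.6d)$ within a class, and above $0.7d$ otherwise. Remove ties by a perturbation small enough to keep these three ranges apart.

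The first two points of a run have different classes. From then on, any point whose twin has not been added is classified correctly. So a run contains at most its first two points and their twins.

Each point's nearest other point is its nearest enemy. So for any neighborly $\phi$, (\ref{eq:sign}) with $P=T\setminus\{i\}$ gives $\sum_{j\ne i}\z_i\cdot\z_j\le0$. Hence $n^2\delta^2\le\|\sum_i\z_i\|^2\le nR^2$, and $B(T)\ge n$. Lemma \ref{lem:upper} gives $B(T)\le n$.
\end{proof}

\section{A lower bound for all perceptron simulations}
Neighborliness constrains $\phi$ on every subset of $T$, including subsets that CNN never reaches, and the last proof exploited this. It is natural to hope for a much better bound from a weaker condition.

Suppose there are two classes, so that each point has a single update vector $\z_i$. I will call $\phi$ \textbf{admissible} if every run $i_1,\dots,i_k$ satisfies
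\begin{equation}
\label{eq:adm}
\z_{i_k}\cdot(\z_{i_1}+\dots+\z_{i_{k-1}})\le0.
\end{equation}
This asks only that each update of CNN be a legal perceptron update. It holds if $\phi$ is neighborly, and more generally whenever the perceptron reproduces CNN in every order. It is also the only property of the updates that the perceptron proof uses: by induction, (\ref{eq:adm}) gives $k^2\delta^2\le\|\z_{i_1}+\dots+\z_{i_k}\|^2\le kR^2$. So the infimum $B^*(T)$ of $R^2/\delta^2$ over admissible $\phi$ satisfies $M(T)\le B^*(T)\le B(T)$.

The next theorem shows that the truth, the relaxed bound, the perceptron bound and the covering bound can reproduce the chain $\alpha\le\tm\le\tp\le\cc$ of any graph.

\begin{theorem}
\label{thm:graph}
For every graph $G$ on $m$ vertices and every $N\ge1$, there is a training set $T$ of $2mN$ points in $\R^{2m}$, with two classes, such that
\[
M(T)=2\alpha(G),\qquad B^*(T)=2\tm(G),\qquad\cc(G_T)=2\cc(G),
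\]
\[
\frac{2\tp(G)}{1+8m/N}\le B(T)\le2\tp(G).
\]
For $N=1$, the set $T$ has integer coordinates and can be constructed in polynomial time.
\end{theorem}
\begin{proof}
First let $N=1$ and $n=2m$. Each vertex $i$ gives a point $i$ of the first class and a point $i'$ of the second. List all pairs of points in three groups: pairs in one class that come from edges, then pairs of enemies, then pairs in one class that come from non-edges.

It is well known that any such list can be realized in increasing order of distance (see, for example, \cite{BL}). Explicitly, assign strictly decreasing integers $E_{ab}=E_{ba}\in[1,n^2]$ along the list, and put $E_{aa}=0$. Let $\x_a=n^5{\bf e}_a+E_a$, where ${\bf e}_a$ is a standard basis vector and $E_a$ is row $a$ of $E$. Then
\[
\|\x_a-\x_b\|^2=2n^{10}-4n^5E_{ab}+\|E_a-E_b\|^2.
\]
The last term lies in $[0,n^5]$, so distances strictly increase along the list. The friend graph therefore consists of two disjoint copies of $G$.

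For $N>1$, replace each point by $N$ copies without ties, one of which is the original. Take them within the $\eta$ of Lemma \ref{lem:copies}, and close enough that the three groups of distances stay in order, with pairs of copies of one point joining the first group. This replaces each vertex of the friend graph by a clique. By Section \ref{sec:theta}, each of $\alpha$, $\vartheta^\pm$ and $\cc$ is twice as large for $G_T$ as for $G$. Lemmas \ref{lem:upper} and \ref{lem:copies} now give the claim about $B(T)$.

Runs are independent sets, so $M(T)\le2\alpha(G)$. Conversely, if $\{i_1,\dots,i_k\}$ is independent in $G$, then $i_1,i_1',\dots,i_k,i_k'$ is a run. Indeed, each point after the first has an enemy among its predecessors, and that enemy is nearer than any predecessor of its own class.

To bound $B^*(T)$ from above, take Gram vectors $\uu_a$ of an optimal solution of (\ref{eq:mmin}) for $G_T$, and put $\phi(\x_a,y)=I(y=c_a)\uu_a$. Then $\z_a=\uu_a$, and (\ref{eq:adm}) holds term by term because runs are independent sets. So $B^*(T)\le\tm(G_T)=2\tm(G)$.

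For the lower bound, let $\phi$ be admissible with radius at most $R$ and margin $\delta$. Let $X$ be optimal in (\ref{eq:mmax}) for $G$, and put $\theta=\tm(G)$. The numbers $p_i=\frac1\theta\sum_jX_{ij}$ form a probability vector, and the Cauchy--Schwarz inequality for the form $X$ gives $X\succeq\theta pp^\top$. Using the original points, define
\[
{\bf a}=\sum_ip_i\z_i,\qquad{\bf b}=\sum_ip_i\z_{i'}.
\]
For all vertices $i$ and $k$, the sequence $k',i$ is a run. So is $j,k',i$ whenever $\{i,j\}$ is a non-edge of $G$. Averaging (\ref{eq:adm}) over $k$ with weights $p_k$ gives
\[
\z_i\cdot{\bf b}\le0\quad\text{for all }i,\qquad\z_i\cdot\z_j\le-\z_i\cdot{\bf b}\quad\text{for non-edges }\{i,j\}.
\]
The first inequality implies $\z_i\cdot\z_i\le R^2-\z_i\cdot{\bf b}$. Since $X$ is nonnegative, vanishes on edges, and has trace $1$,
\[
\theta\|{\bf a}\|^2\le\sum_{i,j}X_{ij}\,\z_i\cdot\z_j\le R^2-\sum_{i,j}X_{ij}\,\z_i\cdot{\bf b}=R^2-\theta\,{\bf a}\cdot{\bf b}.
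\]
Exchanging the classes gives $\theta\|{\bf b}\|^2\le R^2-\theta\,{\bf a}\cdot{\bf b}$. The sum of these inequalities is $\theta\|{\bf a}+{\bf b}\|^2\le2R^2$. The margin gives $\|{\bf a}+{\bf b}\|\ge2\delta$, so $R^2/\delta^2\ge2\theta$.
\end{proof}

Separations between these graph parameters now transfer to CNN. For instance, let $G$ have the $s$-element subsets of $\{1,\dots,3s\}$ as vertices, adjacent when they intersect. Indicator vectors scaled by $\sqrt{3/s}$ show $\tp(G)\le3$, while $\cc(G)=s+2$ by Lov\'asz's proof of Kneser's conjecture \cite{Kneser}. So the perceptron bound can be at most $6$ while the covering bound is arbitrarily large. At the other end of the chain lie the limits on improving it.

\begin{theorem}
\label{thm:barrier}
Fix $0<\epsilon<1$, and let $n$ denote the size of a training set with two classes.
\begin{enumerate}
\item There are a constant $K$ and arbitrarily large training sets with $M(T)\le K$ and $B^*(T)\ge n^{1-\epsilon}$.
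\item Unless $\mathrm P=\mathrm{NP}$, no function $U$ computable in polynomial time satisfies $M(T)\le U(T)\le n^{1-\epsilon}M(T)$ for all training sets with integer coordinates, in all dimensions.
\end{enumerate}
\end{theorem}
\begin{proof}
Use Theorem \ref{thm:graph} with $N=1$, so that $n=2m$. For the first part, take the graphs of Lemma \ref{lem:gap} in Appendix \ref{sec:appdx}. For the second, $U(T)/2$ would approximate $\alpha(G)$ within a factor $(2m)^{1-\epsilon}$, which is below $m^{1-\epsilon/2}$ for large $m$. Approximating $\alpha(G)$ within $m^{1-\epsilon'}$ is NP-hard for every fixed $\epsilon'>0$ \cite{Hastad,Zuckerman}.
\end{proof}

\section{Conclusion}
Theorem \ref{thm:limit} identifies the large sample value of Christiansen's bound as a theta function. The bound is stronger and easier to estimate than its definition suggests: it is never worse than the covering bound, it can be unboundedly better, and a semidefinite program approximates it. But it can miss the true number of prototypes by a factor of $n/4$, and by Theorem \ref{thm:barrier} no choice of admissible feature function brings the worst case factor down to $n^{1-\epsilon}$. The examples with these gaps have growing dimension. I do not know whether the logarithm in Theorem \ref{thm:finite} can be replaced by a constant.

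\appendix

\section{Graphs with small $\alpha$ and large $\tm$}
\label{sec:appdx}
The construction below is the randomized graph product used by Feige \cite{Feige} and by Alon and Szegedy \cite{AS}. I include the proof because I need the conclusion for $\tm$, the smallest of the theta functions. It relies on a theorem of Frankl and R\"odl \cite{FR}: there is a $\gamma>0$ such that, for all large $q$ divisible by $4$, a subset of $\{-1,1\}^q$ with no orthogonal pair has at most $2^{(1-\gamma)q}$ elements.

\begin{lemma}
\label{lem:gap}
For every $\epsilon>0$ there is an $s$ such that, for all large $m$, some graph $G$ on $m$ vertices has $\alpha(G)<s$ and $\tm(G)\ge m^{1-\epsilon}$.
\end{lemma}
\begin{proof}
Fix $q$ as above with $2\log_2q/(\gamma q)\le\epsilon/2$, and an integer $s>2^{q+1}/(\gamma q)$. Let $k=\lceil2\log_2m/(\gamma q)\rceil$, so that $m\le2^{\gamma qk/2}$ and $q^k\le qm^{\epsilon/2}$. Give each vertex $i$ independent uniform vectors ${\bf a}_{i1},\dots,{\bf a}_{ik}\in\{-1,1\}^q$. Join $i$ and $j$ when ${\bf a}_{i\ell}\cdot{\bf a}_{j\ell}=0$ for some $\ell$.

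The tuples of an independent set lie in a product of $k$ subsets of $\{-1,1\}^q$, none containing an orthogonal pair. There are at most $2^{k2^q}$ such products, and each has probability at most $2^{-\gamma qk}$. So an independent set of size $s$ exists with probability at most
\[
2^{k2^q}m^s2^{-\gamma qks}\le2^{k(2^q-\gamma qs/2)}<1.
\]
Fix an outcome with $\alpha(G)<s$.

Under the trace inner product on matrices, $\vv_i=\bigotimes_\ell({\bf a}_{i\ell}{\bf a}_{i\ell}^\top/q)$ is a unit vector, and $\vv_i\cdot\vv_j=\prod_\ell({\bf a}_{i\ell}\cdot{\bf a}_{j\ell}/q)^2$. So $X_{ij}=\vv_i\cdot\vv_j/m$ is feasible in (\ref{eq:mmax}). Each $\vv_i$ has inner product $q^{-k/2}$ with the unit vector $\bigotimes_\ell(\mathrm{Id}/\sqrt q)$. Hence, for large $m$,
\[
\tm(G)\ge\frac1m\Bigl\|\sum_i\vv_i\Bigr\|^2\ge mq^{-k}\ge m^{1-\epsilon/2}/q\ge m^{1-\epsilon}.\qedhere
\]
\end{proof}

\end{document}
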